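# A Minor Dichotomy for Hypergraph $s$-$t$ Cuts with Bounded Positive Penalties: NP-Hard or Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality-based minimum $s$-$t$ cut problem in hypergraphs is NP-hard for every choice of positive penalties outside the submodular region. We determine which hypergraphs cause this hardness. Fix any non-submodular splitting function with positive finite penalties and any minor-closed class of incidence graphs, with the terminals counted as vertices. The unweighted problem is NP-hard if the class contains every graph that becomes planar after deleting two vertices. In every other class it can be solved exactly in quasi-polynomial time. The algorithm allows hyperedges of unbounded size, each with its own cardinality-based function. It takes time $N^{O(\kappa\log N)}$ on inputs of size $N$ whose penalties lie between $1$ and $\kappa$. For unbounded hyperedge sizes and every integer $\kappa\ge2$, this exponent is optimal up to a constant factor under the Exponential Time Hypothesis, already on incidence graphs that become planar after deleting one terminal.

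## 1 Introduction

When the nodes of a hypergraph are divided into two sets, a hyperedge can be split in many ways. A splitting function gives each of these ways its own penalty, and the minimum $s$-$t$ cut problem asks for the cheapest division that separates two terminals. The most widely studied splitting functions are cardinality-based: they depend only on how many nodes lie on each side. Veldt et al. (2022) showed that these functions reduce to graph cuts exactly when they are submodular.

Adriaens et al. (2024) proved that, apart from one trivial case, every non-submodular choice of cardinality-based penalties is NP-hard, and also hard to approximate within some constant. This identifies the penalties that are tractable on all hypergraphs. It leaves open what can be done when the penalties are dictated by an application but the hypergraph has structure. Bounded treewidth suffices for exact optimization. For general valued constraints, however, even planar instances are hard (Fulla and Živný, 2016).

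**The present work: where submodularity is needed.** We classify all minor-closed classes of incidence graphs, for unweighted hypergraphs with positive finite penalties. Call a graph *2-apex* if deleting at most two vertices makes it planar. For every fixed non-submodular splitting function, the problem is NP-hard on classes that contain all 2-apex graphs, and solvable in time $N^{O(\log N)}$ on all others (Theorem 2). The boundary does not depend on the splitting function, which need not be cardinality-based. For example, the problem is quasi-polynomial on $K_6$-minor-free incidence graphs and NP-hard on $K_7$-minor-free ones.

The algorithm also handles hyperedges of unbounded size with different cardinality-based functions. If all penalties lie in $[1,\kappa]$, it runs in time $N^{O(\kappa\log N)}$ (Theorem 3). In this generality the running time is tight. Under the Exponential Time Hypothesis (ETH), the exponent must be of order $\kappa\log N$ for every integer $\kappa\ge2$, even for a planar hypergraph with both terminals attached along its outer face (Theorem 11). The lower bound uses large hyperedges, and it does not exclude polynomial time for a fixed hyperedge size.

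The algorithm rests on a fact about optimal cuts in arbitrary hypergraphs with bounded penalties. Delete any one vertex of the incidence graph. A flow computation then finds, from any remaining vertex, a short list of paths to the terminals of its component, and one of these paths meets only $O(\kappa\log N)$ cut hyperedges. The optimal cut can be guessed along such a path. When a 2-apex minor is excluded, we show that there is a tree decomposition whose bags are each covered by a constant number of these paths.

**Closest earlier work.** The NP-hardness half adapts the gadgets of Adriaens et al. (2024) to the planar reduction of Barahona (1982). Our main contributions are the algorithm and the matching lower bound. Fulla and Živný (2016) study exact optimization of planar valued constraints, and Mezei et al. (2021) give approximation schemes on sparse classes under conditions on the constraints.

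Several of our tools have precedents.

- We use the structure theorem of Dvořák and Thomas (2014).
- The passage from a linear isoperimetric inequality to logarithmic distances is familiar from graph coloring (Postle and Thomas, 2018). Here distance is measured by an unknown optimal cut, and we find the paths with balanced flows in the spirit of Megiddo (1974).
- Lemma 6 adapts the tripod argument of Dujmović et al. (2020) to paths that may cross.
- The dynamic program follows the container method of Abrishami et al. (2021).
- The lower bound places a grid-tiling problem (Marx, 2007) in a hyperbolic grid, as Kisfaludi-Bak (2020) did for independent sets.

## 2 Technical Preliminaries

We first define the cut problems and then recall the graph structure that we need.

### 2.1 Hypergraph $s$-$t$ cuts with bounded penalties

Let $\mathcal H=(\mathcal V,\mathcal E)$ be a hypergraph with terminals $s\ne t$, in which every hyperedge has at least two nodes. Each $e\in\mathcal E$ has a rational *splitting function* $\mathbf w_e:2^e\to\mathbb Q_{\ge0}$ with $\mathbf w_e(A)=\mathbf w_e(e\setminus A)$ and $\mathbf w_e(\emptyset)=0$. The problem is

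$$\text{minimize}\quad \mathbf{cut}(S)=\sum_{e\in\mathcal E}\mathbf w_e(e\cap S)\quad\text{subject to } s\in S,\ t\notin S .$$

Nodes in $S$ have *label* 1 and the others have label 0. A hyperedge is *cut* if it contains both labels. An instance is *$\kappa$-bounded* if $1\le\mathbf w_e(A)\le\kappa$ whenever $\emptyset\ne A\subsetneq e$.

Each splitting function is either cardinality-based and given by its list of penalties, or arbitrary and given by its full table. We write $N$ for the size of the input. In both cases $\mathbf w_e(A)$ is determined by a sum

$$\mu_e(A)=\sum_{v\in A}\mu_{e,v}\in\{0,\dots,N\}.$$

In the first case take $\mu_{e,v}=1$. In the second, give the nodes of $e$ the values $1,2,4,\dots$.

**The $\mathrm{CBcut}(r,\mathbf w)$ problem.** Here every hyperedge has $r$ nodes, and a split with $i$ nodes on its smaller side costs $w_i$. In $\mathrm{WghtCBcut}(r,\mathbf w)$, the penalty of $e$ is also multiplied by a weight $c_e$. A splitting function is *positive* if every nontrivial split has a positive finite penalty. After scaling, an unweighted instance that uses one fixed positive function is $\kappa$-bounded for a constant $\kappa$.

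### 2.2 Incidence graphs and excluded minors

The *incidence graph* $G$ has vertex set $\mathcal V\cup\mathcal E$ and joins each hyperedge to its nodes. It includes $s$ and $t$. A *vertex* of $G$ is thus either a node or a hyperedge, and we put $n=|V(G)|\le N$. A set of vertices is *covered* by some paths if it lies in their union.

A *tree decomposition* assigns a set of vertices, called a bag, to each point of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. Every clique then lies in a bag, so tree decompositions can be glued along cliques.

A *vortex* of depth $d$ is a graph with distinct *boundary vertices* $v_1,\dots,v_j$ and a path decomposition $X_1,\dots,X_j$ such that $v_i\in X_i$ and $|X_i|\le d$. A graph is *almost embedded* in a surface if it is the union of an embedded part and some pairwise disjoint vortices, subject to two conditions:

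- Each vortex meets the embedded part exactly in its boundary vertices.
- These vertices lie in order around a disc that is otherwise free of the drawing, and the discs of different vortices are disjoint.

A vertex of the embedded part is *ordinary* if it belongs to no vortex.

**Theorem 1** (Dvořák and Thomas, 2014, Theorem 12, for 2-apex $H$). *For every 2-apex graph $H$ there is a constant $g$ such that every $H$-minor-free graph is a clique-sum of graphs $G_i$ of the following form. There is a set $A_i$ of at most $g$ vertices such that $G_i-A_i$ is almost embedded in a surface of Euler genus at most $g$, with at most $g$ vortices of depth at most $g$. Moreover, at most one vertex of $A_i$ has an ordinary neighbor.*

We call the $G_i$ *pieces*, and the exceptional vertex of $A_i$ the *major apex*. The sets $V(G_i)$ form a tree decomposition in which adjacent bags intersect in a clique of both pieces. Our algorithm does not compute this decomposition. It is used only in the analysis.

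## 3 NP-hardness for 2-Apex Incidence Graphs

We now state the classification and prove its hardness half.

**Theorem 2.** *Fix a positive non-submodular splitting function $f$ on $r$ nodes and a minor-closed class $\mathcal C$ of graphs. Consider unweighted instances in which every hyperedge uses $f$ and the incidence graph lies in $\mathcal C$. The minimum $s$-$t$ cut problem is NP-hard if $\mathcal C$ contains all 2-apex graphs. Otherwise it can be solved exactly in time $N^{O(\log N)}$.*

In particular, this applies to $\mathrm{CBcut}(r,\mathbf w)$ for every positive non-submodular $\mathbf w$. The second assertion follows from Theorem 3 below.

*Proof of NP-hardness.* Since $f$ is not submodular, there are a set $A$ of positions and two positions $i,j\notin A$ with

$$\Delta=f(A)+f(A\cup\{i,j\})-f(A\cup\{i\})-f(A\cup\{j\})>0 .$$

Choose an integer $M$ larger than the ratio between the largest and the smallest positive value of $f$. A *copy* of a terminal is a new node that is joined to the terminal by $M$ hyperedges, each filled up with $r-2$ private nodes. Each copy will belong to just one further hyperedge. In an optimal cut, therefore, every copy and its private nodes lie with their terminal. Otherwise moving them there would lower the cost.

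The *gadget* on nodes $x,y$ consists of two hyperedges, both with $x$ in position $i$ and $y$ in position $j$. The first has fresh copies of $s$ in the positions of $A$ and fresh copies of $t$ in the remaining positions. In the second, the roles of $s$ and $t$ are exchanged. By the symmetry of $f$, the gadget costs a constant, plus $\Delta$ if $x$ and $y$ have equal labels.

We reduce from maximum independent set in a planar graph $J$, which is NP-hard (Garey et al., 1976). For each edge $xy$ of $J$, add gadgets on $(x,y)$, $(x,s)$ and $(y,s)$. Up to a constant, these cost $2\Delta$ if both $x$ and $y$ are in $S$, and nothing otherwise. For each vertex $x$ of $J$, add a gadget on $(x,t)$. With $I=S\cap V(J)$, the total cost is a constant plus

$$\Delta\,\bigl(2|E(J[I])|-|I|\bigr).$$

Deleting one end of each edge of $J[I]$ leaves an independent set. Hence the minimum of this expression is $-\Delta$ times the independence number of $J$.

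The graph $G-\{s,t\}$ arises from $J$ by doubling and subdividing edges and attaching trees. It is planar, so $G$ is 2-apex. ∎

## 4 Solving Non-submodular Cut Problems Exactly

This section proves our main algorithmic result.

**Theorem 3.** *For every 2-apex graph $H$, there is a deterministic algorithm that finds a minimum $s$-$t$ cut in any $\kappa$-bounded instance with an $H$-minor-free incidence graph in time $N^{O(\kappa\log N)}$. The constant in the exponent depends only on $H$.*

Number the nodes $v_1,v_2,\dots$, and compare cuts lexicographically by the pair $\bigl(\mathbf{cut}(S),\sum_{v_i\in S}2^i\bigr)$. Let $x^*$ be the labeling of the unique best $s$-$t$ cut, and let $F$ be its set of cut hyperedges. Put

$$L=\lceil(\kappa+1)(2+\ln n)\rceil+1 .$$

A path in $G$ is *good* if it contains at most $L$ members of $F$.

### 4.1 Paths that meet few cut hyperedges

The two lemmas of this subsection hold for every incidence graph.

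**Lemma 4.** *Let $z$ be a vertex of $G$, let $K$ be a component of $G-z$, and let $C\subseteq V(K)\setminus\{s,t\}$. Suppose that all neighbors of $C$ in $K-C$ lie in a set $Z$ of hyperedges. Then $|F\cap C|\le\kappa(|Z|+1)$.*

*Proof.* Change $x^*$ by giving every node of $C$ the label of $z$ if $z$ is a node, and label 1 otherwise. A hyperedge in $C$ has all its nodes in $C\cup\{z\}$, so it is now uncut. This saves at least $|F\cap C|$. Every other affected hyperedge lies in $Z\cup\{z\}$, and its cost rises by at most $\kappa$. The claim follows from the optimality of $x^*$. ∎

This is where the number two in Theorem 2 comes from. The nodes of $C$ can always be made to agree with one deleted node, but they cannot agree with two that have different labels.

**Lemma 5.** *Let $K$ be a component of $G-z$. Let $R$ be a nonempty set of nodes of $K$ that includes every terminal in $K$, and let $v\in V(K)$. In polynomial time we can compute $n$ paths in $K$ from $v$ to $R$, at least one of which is good.*

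*Proof.* We use the network of Lawler (1973). Replace each hyperedge $e$ of $K$ by an arc $e^-\to e^+$, and add arcs $u\to e^-$ and $e^+\to u$ for its nodes $u$ in $K$. Add a sink $\tau$ with an arc from each node of $R$. The source is $v$ if $v$ is a node, and $v^+$ otherwise.

Compute an integer flow of value $n$ that minimizes

$$\sum_e (n+1)^{\varphi_e},$$

where $\varphi_e$ is the flow on $e^-\to e^+$. This takes polynomial time: replace each hyperedge arc by $n$ unit arcs with increasing costs, and solve a minimum-cost flow problem. Every directed cycle uses a hyperedge arc, so the optimal flow has no cycles. It therefore decomposes into $n$ paths, and we output the corresponding paths of $K$.

Fix an integer $k\ge1$. Form an auxiliary digraph by deleting the hyperedge arcs with $\varphi_e\ge k$ and adding the reverse of every arc that carries flow. Let $Y$ be the set of vertices that can reach $\tau$ in this digraph. Note that $R\subseteq Y$.

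We claim that $\varphi_e>k$ implies $e^-\notin Y$. Otherwise we can walk from $e^-$ to $\tau$, and then backwards along the flow to $e^+$. The auxiliary digraph thus has a simple path from $e^-$ to $e^+$, and this path uses neither the arc of $e$ nor its reverse. Reroute one unit of flow from $e$ along it. This saves at least $n(n+1)^k$ on $e$. Fewer than $n$ hyperedge arcs gain flow, and each of them carried at most $k-1$ units, so together they cost at most $n^2(n+1)^{k-1}$ more. This contradicts optimality and proves the claim.

Let $Z=\{e:e^-\notin Y,\ e^+\in Y\}$. Each $e\in Z$ has $\varphi_e\ge k$, since its arc must have been deleted. No arc leaving $Y$ carries flow, since its reverse would put its head in $Y$. At most $n$ units therefore enter $Y$, which gives $|Z|\le n/k$.

Let $C$ consist of the nodes outside $Y$ and the hyperedges $e$ with $e^-,e^+\notin Y$. If a node of $C$ belongs to a hyperedge $e$ of $K$, then $e^-\notin Y$, so $e\in C\cup Z$. If $e\in C$, then $e^+\notin Y$, so all nodes of $e$ in $K$ belong to $C$. Moreover, $C$ avoids $R$. Thus Lemma 4 applies to $C$ and $Z$. By the claim, every $e$ with $\varphi_e>k$ lies in $C\cup Z$, and hence

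$$|\{e\in F:\varphi_e>k\}|\le |Z|+\kappa(|Z|+1)\le(\kappa+1)\frac nk+\kappa .$$

For $k=0$ the left side is at most $n$. Summing over $k=0,\dots,n-1$ gives

$$\sum_{e\in F\cap V(K)}\varphi_e\le(\kappa+1)\,n\,(2+\ln n).$$

One of the $n$ paths therefore uses at most $(\kappa+1)(2+\ln n)$ arcs of hyperedges in $F$. The vertex $v$ adds at most one more member of $F$. ∎

### 4.2 Tree decompositions covered by paths

The good paths from different vertices may cross each other many times. We show that they still yield a tree decomposition, first in the plane, then on a surface, and then in general.

**Lemma 6.** *Let $\Gamma$ be a planar graph and $B$ a clique with $1\le|B|\le3$. For each $v\notin B$, let $P_v$ be a path from $v$ that meets $B$ exactly in its last vertex. Then $V(\Gamma)\setminus B$ can be partitioned into sets, each covered by three of these paths, such that identifying each set to a single vertex gives a graph of treewidth at most 3.*

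*Proof.* We use induction on $|V(\Gamma)\setminus B|$, the case of zero being trivial. We may assume that $\Gamma-B$ is connected, since its components can be treated separately and the results glued along $B$.

Add dummy vertices to $B$ until it is a triangle $b_1b_2b_3$. As $\Gamma-B$ is connected, this triangle bounds a face, which we take to be the outer face. Add edges to make $\Gamma$ a triangulation. It suffices to prove the claim for this larger graph.

Let $P_{b_i}$ be the one-vertex path $b_i$, and give each vertex $v$ color $i$ if $P_v$ ends at $b_i$. By Sperner's lemma, some inner face $u_1u_2u_3$ has $u_i$ of color $i$. Put

$$Y=\bigl(V(P_{u_1})\cup V(P_{u_2})\cup V(P_{u_3})\bigr)\setminus B .$$

This set is nonempty, connected, and adjacent to each $b_i$. Contract it to a vertex $y$, so that $B\cup\{y\}$ is a $K_4$.

Each component $D$ of the rest has at most three neighbors in this $K_4$, because a planar graph has no $K_5$ minor. Apply induction to $D$ together with its neighbors, stopping each $P_v$ at its first vertex outside $D$. The resulting sets, together with $Y$, form the partition. Its quotient is obtained by gluing graphs of treewidth at most 3 to a $K_4$ along cliques. ∎

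**Lemma 7.** *Let $\Gamma$ be a graph of Euler genus $\gamma$ in which every vertex $v$ has a given path $P_v$ to a vertex $\rho$. Then $\Gamma$ has a tree decomposition in which each bag is covered by $2\gamma+12$ of these paths.*

*Proof.* Take a cellular embedding in a surface of Euler genus $\gamma$. For each edge $uv$, the sum $P_u+uv+P_v$ modulo 2 lies in the cycle space. These sums span the cycle space, because the paths cancel when we add them around a cycle. Some $\gamma$ of them therefore form a basis for the first homology of the surface over $\mathbb F_2$. Let $\Gamma_0$ be the connected subgraph formed by $\rho$ and the corresponding edges and paths.

Suppose $\Gamma_0$ has $n_0$ vertices, $m_0$ edges and $f_0$ faces. Its face boundaries are null-homologous and span a space of dimension $f_0-1$. Its cycle space also maps onto the homology, so

$$m_0-n_0+1\ge\gamma+f_0-1 .$$

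Euler's formula gives $n_0-m_0+f_0\ge2-\gamma$, with equality only when every face is a disc. Hence every face of $\Gamma_0$ is a disc.

Collapsing $\Gamma_0$ to a point turns the surface into spheres that meet at that point, so $\Gamma/\Gamma_0$ is planar. Apply Lemma 6 with the contracted vertex as $B$, stopping each path when it reaches $\Gamma_0$. After undoing the identifications, a bag consists of at most four sets. Each of them is $V(\Gamma_0)$ or is covered by three paths. ∎

**Lemma 8.** *For every 2-apex graph $H$ and integer $\ell$, there is an integer $p$ with the following property. Let $G$ be $H$-minor-free, and let $\mathcal G$ be a family of paths in $G$ that includes all one-vertex paths. Suppose that for every vertex $z$, each component $K$ of $G-z$ has a set $R$ of at most $\ell$ vertices such that every vertex of $K$ is joined to $R$ by a path of $\mathcal G$ inside $K$. Then $G$ has a tree decomposition in which each bag is covered by $p$ paths of $\mathcal G$.*

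*Proof.* It suffices to treat each block $X$ of $G$ with at least three vertices. A path that starts in $X$ meets $X$ in an initial segment, and the last vertex of that segment is determined by the end of the path. These segments satisfy the hypothesis for $X$. We may thus assume that $G$ is 2-connected.

Apply Theorem 1. Since decompositions can be glued along cliques, it suffices to decompose one piece $G_i$. Let $z$ be its major apex. If there is none, move an ordinary vertex to $A_i$ and call it $z$. If there are no ordinary vertices either, choose $z$ arbitrarily. Let $R$ be the set that the hypothesis provides for the connected graph $G-z$.

For $u\in R$, define the *exits* of $u$ as follows. If $u\in V(G_i)$, its only exit is $u$. Otherwise its exits are the vertices of the clique along which the branch containing $u$ is attached to $G_i$. Cliques in a fixed surface have bounded size, so the number of ordinary exits is bounded in terms of $H$ and $\ell$.

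Build a graph $\Gamma$ from the embedded part of $G_i$. First join consecutive boundary vertices of each vortex. Then add a vertex $\rho$ adjacent to all boundary vertices and all ordinary exits. The Euler genus $\gamma$ of $\Gamma$ is bounded in terms of $H$ and $\ell$. To see this, place a vertex in each vortex disc and join it to the boundary. Then join $\rho$ to these vertices and to the ordinary exits by a bounded number of edges, and contract the edges to the disc vertices.

We now define a path $P_v$ to $\rho$ from each other vertex $v$ of $\Gamma$. A boundary vertex uses its edge to $\rho$. For an ordinary vertex, take its path in $\mathcal G$ to $R$, which avoids $z$, and list the vertices of this path that belong to $G_i$. Consecutive vertices of the list are adjacent in $G_i$, since any excursion out of $G_i$ begins and ends in one clique. Every edge of $G_i-z$ at an ordinary vertex lies in the embedded part. The list therefore follows the embedded part until it first reaches a boundary vertex or ends at an ordinary exit. Stop there and append $\rho$.

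Each $P_v-\rho$ is covered by one path of $\mathcal G$ and contains at most one boundary vertex. Apply Lemma 7. In every bag, delete $\rho$, replace each boundary vertex by its vortex bag, and add $A_i$.

The result is a tree decomposition of $G_i$. Every vortex edge lies in a vortex bag. Also, the boundary vertices whose vortex bags contain a given vertex form a path in $\Gamma$, so the bags that meet this path form a subtree. Each new bag is covered by at most $(2\gamma+12)(g+1)+g+1$ paths of $\mathcal G$. ∎

### 4.3 Finding the optimal cut

The algorithm knows neither which paths are good nor the tree decomposition that they cover. The next lemma shows that it needs only a list containing those paths.

**Lemma 9.** *Fix $p$. Suppose we are given a list $\mathcal P$ of paths such that $G$ has a tree decomposition in which each bag is covered by $p$ good paths from $\mathcal P$. Then $x^*$ can be found in time $|\mathcal P|^{O(1)}N^{O(L)}$.*

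*Proof.* A *guess* $\sigma=(Q,F_\sigma,\lambda)$ consists of:

- the vertex set $Q$ of a union of at most $2p$ paths from $\mathcal P$;
- a set $F_\sigma\subseteq Q$ of at most $2pL$ hyperedges;
- a map $\lambda:Q\setminus F_\sigma\to\{0,1\}$ that is constant on each component of $G[Q\setminus F_\sigma]$.

There are at most $2p(2pL+1)$ such components, so there are $|\mathcal P|^{O(1)}N^{O(L)}$ guesses. A guess is *true* if $F_\sigma=F\cap Q$ and $\lambda$ gives the labels under $x^*$ of the nodes and uncut hyperedges in $Q$. Every union of at most $2p$ good paths from $\mathcal P$ has a true guess.

A *state* $(\sigma,D,y)$ consists of a guess, a component $D$ of $G-Q$, and a vector $y\in\{0,\dots,N\}^{F_\sigma}$. A *solution* of the state is a labeling $x$ of the nodes in $D$ such that:

1. terminals in $D$ have their required labels;
2. every node of $D$ in a hyperedge $e\in Q\setminus F_\sigma$ has label $\lambda(e)$;
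3. $\sum_{v\in e\cap D}\mu_{e,v}x_v=y_e$ for every $e\in F_\sigma$.

The hyperedges in $D$ have all their nodes in $D\cup Q$, so $x$ and $\lambda$ determine their penalties. The *value* of $x$ is the pair formed by the sum of these penalties and by $\sum_{v_i\in D}2^ix_{v_i}$. Values are compared lexicographically. A state is *true* if $\sigma$ is true and $y$ is the vector given by $x^*$.

In a true state, $x^*|_D$ is the unique best solution. Indeed, substituting another solution into $x^*$ changes no penalty outside $D$, by conditions 2 and 3.

The algorithm stores the best solution found so far for each state, initially none. To *try* a labeling for a state means to check that it is a solution and to store it if it is better. One round applies both of the following operations to every state $(\sigma,D,y)$.

*Restrict.* Try the restriction to $D$ of every stored solution whose component contains $D$.

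*Merge.* For every guess $\sigma'=(Q',F_{\sigma'},\lambda')$ with $Q'\supseteq Q$, let $D_1,\dots,D_h$ be the components of $G-Q'$ inside $D$. For each vector $y'$, choose stored solutions of states $(\sigma',D_j,y_j)$ with $\sum_jy_j=y'$ and least total value, if such a choice exists. Dynamic programming over $j$ and the partial sums finds these choices. Extend each choice by $\lambda'$ on the nodes of $D\cap Q'$, and try the result.

Suppose that $(\sigma,D,y)$ and $\sigma'$ are true, and that the true state of each $D_j$ stores $x^*|_{D_j}$. Then merging produces $x^*|_D$. To see this, take the vector $y'$ given by $x^*$. Substituting any choice with this sum into $x^*$ changes no penalty outside $D_1\cup\dots\cup D_h$. The best choice is therefore the one given by $x^*$.

Now consider the assumed tree decomposition, which we may take to have at most $n$ bags. Attach a root with an empty bag. For each point $u$ of the tree, let $Q_u$ be a union of at most $p$ good paths from $\mathcal P$ that covers its bag, with $Q_u=\emptyset$ at the root. Let $V_u$ be the union of the bags in the subtree of $u$.

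We claim that if $u$ has height $j$, then after $2j$ rounds the true state of every component $D$ of $G-Q_u$ that meets $V_u$ stores $x^*|_D$. For a leaf there is no such component. Otherwise, $D$ is connected and avoids the bag of $u$, so $D\subseteq V_{u'}$ for some child $u'$. Put $Q'=Q_u\cup Q_{u'}$. Each component of $G-Q'$ inside $D$ lies in a component of $G-Q_{u'}$ that meets $V_{u'}$. By induction, one further round gives it its correct solution by restriction. The next round gives $x^*|_D$ by merging. This proves the claim.

After $2n$ rounds, the states with $Q=\emptyset$ hold $x^*$. Each round takes time $|\mathcal P|^{O(1)}N^{O(L)}$. ∎

*Proof of Theorem 3.* For each vertex $z$ and each component $K$ of $G-z$, let $R$ be the set of terminals in $K$. If there are none, let $R$ consist of one node of $K$. Such a node exists because hyperedges have at least two nodes. Apply Lemma 5 to every vertex of $K$, and let $\mathcal P$ contain all resulting paths and all one-vertex paths. Then $|\mathcal P|\le n^3+n$.

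The good paths in $\mathcal P$ satisfy the hypothesis of Lemma 8 with $\ell=2$. Lemma 9 therefore finds $x^*$ in time $N^{O(L)}=N^{O(\kappa\log N)}$. ∎

For a fixed hyperedge size, polynomially bounded weights do not change the bound.

**Corollary 10.** *Fix $r$, a positive vector $\mathbf w$, and a 2-apex graph $H$. On $H$-minor-free incidence graphs, $\mathrm{WghtCBcut}(r,\mathbf w)$ with integer weights in $[1,W]$ can be solved exactly in time $N^{O(\log(NW))}$.*

*Proof.* For the purpose of listing paths only, replace each hyperedge $e$ by $c_e$ copies. When $z$ is a hyperedge, delete all its copies and add its nodes in $K$ to $R$. Lemma 5 uses Lemma 4 only for sets $C$ that avoid $R$, and relabeling such a set does not affect $z$. Both proofs therefore apply with $nW$ in place of $n$.

Map the listed paths back to $G$, shortcutting repeated hyperedges. This gives $(nW)^{O(1)}$ paths, with $L=O(\log(nW))$. Now apply Lemma 8 to $G$ with $\ell=r+2$, and Lemma 9 with the weighted penalties. ∎

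## 5 A Matching Lower Bound on the Running Time

We now show that both factors in the exponent of Theorem 3 are necessary. ETH implies that, for some $\eta>0$, no algorithm decides 3-colorability of $\nu$-vertex graphs in time $O(2^{\eta\nu})$ (Impagliazzo et al., 2001).

**Theorem 11.** *Assuming ETH, there is a constant $\delta>0$ such that the following holds for every integer $\kappa\ge2$. No algorithm finds a minimum $s$-$t$ cut in time $O(N^{\delta\kappa\log N})$ for hyperedges of unbounded size, each with its own cardinality-based penalties in $\{1,\kappa\}$. This remains true when $G-\{s,t\}$ has a plane drawing with all neighbors of $s$ and $t$ on the outer face.*

In these instances $G-s$ is planar. Hence $G$ excludes the 2-apex graph $K_6$, and Theorem 3 applies to them.

*Proof.* Let $J$ be a graph on $\nu$ vertices, where $\nu$ is large in terms of $\kappa$. Put

$$h=\lfloor\kappa/2\rfloor,\qquad d=\lceil\sqrt{\nu/h}\,\rceil,\qquad k=hd,\qquad q=3^d .$$

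After adding isolated vertices, divide $V(J)$ into $k$ groups of $d$ vertices. Number the colorings of each group from $1$ to $q$. Let $R_{ii}$ contain the pairs $(a,a)$ for which $a$ is a proper coloring of group $i$. For $i\ne j$, let $R_{ij}$ contain the pairs of colorings of groups $i$ and $j$ with no monochromatic edge between the groups. Then $J$ is 3-colorable if and only if there are $a_1,\dots,a_k$ and $b_1,\dots,b_k$ with

$$(a_i,b_j)\in R_{ij}\quad\text{for all } i,j. \tag{1}$$

**Cells and links.** Take a complete binary tree with $d$ levels, drawn with its root at the bottom. Replace each tree vertex by a vertical *chain*, which is a path of $h$ *cells*. The top cell of each non-leaf chain is joined to the bottom cells of the two chains above it. The result is a tree with $k$ rows, which we call a *column*. Its edges are *vertical links*.

Place $k$ columns side by side, and join consecutive cells in each row by *horizontal links*. The graph of cells and links is connected and planar, and its top row lies on the outer face. Every cell has links of both kinds, and at most five in all. Color the links greedily with $0,\dots,8$ so that links at the same cell get different colors.

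**The hypergraph.** Each cell is a hyperedge. Put $\Theta=2q+2$. A link of color $c$ consists of $2q+1$ *bundles*, each with $\Theta^c$ nodes, and all these nodes belong to both cells of the link. Cells in the top row also contain $s$ and $t$.

Order the nodes of each bundle, and join every two consecutive nodes by two *ties*. A tie is a hyperedge on those two nodes and a private third node, with penalty $\kappa$. To draw the incidence graph, place the nodes of a link in a line between its two cells, with the ties in the gaps. This gives the required drawing of $G-\{s,t\}$.

A link is *intact* if each of its bundles lies on one side of the cut. Its *digit* is then the number of its bundles in $S$. If all links of a cell are intact, the number of its nodes in $S\setminus\{s\}$ determines their digits, by expansion in base $\Theta$.

For a cell in row $i$ and column $j$, call a vector of digits *legal* if it has one of two forms for some $(a,b)\in R_{ij}$:

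- *low*: all horizontal digits equal $a$, and all vertical digits equal $b$;
- *high*: all horizontal digits equal $2q+1-a$, and all vertical digits equal $2q+1-b$.

The cell has penalty 1 at the cardinalities produced by legal vectors, and $\kappa$ at all other nontrivial cardinalities. Complementation exchanges the two forms, so this is a valid splitting function. Every legal digit lies between $1$ and $2q$.

Let $M$ be the number of cells. We claim that there is a cut of cost at most $M$ if and only if (1) has a solution. A solution gives low digits everywhere and cuts no ties, at cost $M$.

**Cheap cuts give solutions.** Fix any $s$-$t$ cut. Call a cell *faulty* if it is cut and either pays $\kappa$ or has a link that is not intact. A link that is not intact pays at least $2\kappa$ in ties, which we divide between its two cells. Therefore

$$\mathbf{cut}(S)\ge M-\#\{\text{uncut cells}\}+(\kappa-1)\,\#\{\text{faulty cells}\}. \tag{2}$$

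A cell that is neither uncut nor faulty has legal digits, so each of its links contains both labels. It follows that every neighbor of an uncut cell is uncut or faulty.

Let $\beta$ be the number of chains with a faulty cell. Let $\alpha$ be the number of chains with an uncut cell but no faulty cell. A chain of the latter kind is entirely uncut. It is not a leaf chain, since top-row cells contain both terminals, and both chains directly above it are counted by $\alpha$ or $\beta$. A lowest such chain is not directly above another one. Thus $\alpha>0$ implies $2\alpha\le\alpha+\beta-1$.

Unless $\alpha=\beta=0$, we therefore have $\alpha<\beta$, and

$$\#\{\text{uncut cells}\}\le h\alpha+(h-1)\beta<(2h-1)\beta\le(\kappa-1)\,\#\{\text{faulty cells}\}.$$

By (2), such a cut costs more than $M$.

In a cut of cost at most $M$, every cell thus has intact links and legal digits. Low digits are at most $q$, high digits exceed $q$, and adjacent cells share a digit. So all cells have the same form. If that form is high, replace every digit $y$ by $2q+1-y$. The horizontal digits in row $i$ now share a value $a_i$, and the vertical digits in column $j$ share a value $b_j$. Every row meets every column, so (1) holds.

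**Size.** There are at most $kh2^d$ cells, and each link has at most $\Theta^9$ nodes. For large $\nu$, the instance has size $N\le2^{Cd}$ with an absolute constant $C$, and it can be built in time $2^{O(d)}$. Taking logarithms in base 2 and using $\kappa d^2\le3hd^2\le12\nu$, we get

$$N^{\delta\kappa\log N}\le2^{12\delta C^2\nu}.$$

An algorithm with $\delta<\eta/(12C^2)$ would contradict ETH. ∎

## 6 Conclusion

For unweighted hypergraphs with fixed positive penalties, every non-submodular $s$-$t$ cut problem has the same boundary among minor-closed classes. It is NP-hard when all 2-apex incidence graphs are allowed, and it has an exact quasi-polynomial algorithm otherwise. With unbounded hyperedge sizes and penalties in $[1,\kappa]$, for an integer $\kappa\ge2$, ETH implies that the complexity on $K_6$-minor-free incidence graphs is $N^{\Theta(\kappa\log N)}$.

Two questions are not settled here. The first is whether $\mathrm{CBcut}(r,\mathbf w)$, for fixed $r$ and positive $\mathbf w$, is solvable in polynomial time whenever a 2-apex graph is excluded. The second is what happens when a nontrivial split has penalty zero or infinity, as in the No-Even-Split problem. Lemma 4 gives no bound in those cases.
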